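\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Phib}{\overline{\Phi}}

\begin{document}

\title{Thompson Sampling Itself has Privacy Loss $\frac12\log^2 T$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how private the unmodified Thompson Sampling algorithm with Gaussian priors is. Ou, Avella Medina and Cummings proved that $T$ rounds satisfy $\sqrt{T/2}$-Gaussian differential privacy (GDP), which gives $(\epsilon,\delta)$-differential privacy with $\epsilon\approx T/4$. We first show that, for any fixed number of arms and all $\delta\le 1/10$, the smallest valid parameter is
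\[
\epsilon=\tfrac12\log^2T+\log T\sqrt{2\log(1/\delta)}+O\big(\log T\log\log T+\log(1/\delta)\big).
\]
We then show that the number of arms $N$ matters: for fixed $\delta$ and $T\ge 2N$, the smallest valid parameter is $\Theta(\log^2T+e^{\sqrt{\log N}})$. A bound of $O(\log^2T)$ was announced in 2018 by Tossou and Dimitrakakis with a proof sketch. Our results prove it for few arms, with the optimal constant, and show that it fails for many arms. We also show that the GDP parameter really has order $\sqrt T$, so the improvement cannot be expressed in GDP. Finally, we show that a polylogarithmic increase in the sampling variance suffices for any constant privacy budget.
\end{abstract}

\section{Introduction}\label{s.intro}

Thompson Sampling \cite{T33} is a standard algorithm for multi-armed bandits. In each round it draws one sample from the posterior of every arm and plays the arm whose sample is largest. With Gaussian priors it has near-optimal regret \cite{AG17}, and its samples are empirical means perturbed by Gaussian noise. Ou, Avella Medina and Cummings \cite{OAC24} used this to prove that the algorithm is differentially private (DP) with no modification. They treat each round as a Gaussian Mechanism and compose over $T$ rounds, which gives $\sqrt{T/2}$-GDP. For $T=10^5$ and $\delta=10^{-6}$, the resulting $\epsilon$ exceeds $25{,}000$.

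In this work, we first show that the true privacy loss is exponentially smaller. An $\eta$-GDP algorithm is $(\epsilon,\delta)$-DP for $\epsilon=\eta^2/2+\eta\sqrt{2\log(1/\delta)}$. Theorem \ref{thm.main} says that Thompson Sampling obeys this formula with $\eta=\log T$ in place of $\sqrt{T/2}$, up to an additive $O(\log T+e^{\sqrt{\log N}}\log(e/\delta))$. In the example above, with five arms, our analysis gives $\epsilon<400$. The reason is that a changed reward affects only one arm, and the sample of that arm stays hidden in the rounds in which it loses. We charge all of the privacy loss to the rounds in which it wins. Its $k$-th win costs about $\log(T/k)/k$, and these costs add up to $\frac12\log^2T$.

Next, we prove matching lower bounds. For fixed $N$, both leading terms of Theorem \ref{thm.main} are exact, including their constants (Theorem \ref{thm.lowerT}). For fixed $\delta$, the term $e^{\sqrt{\log N}}$ is necessary up to a constant factor (Theorem \ref{thm.lowerN}). A term linear in $\log(1/\delta)$ is also necessary, and this forces the GDP parameter to have order $\sqrt T$ (Theorem \ref{thm.lowerdelta}). Thus the GDP guarantee of \cite{OAC24} has the right order, but that order comes from extremely unlikely outputs.

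Finally, we apply our analysis to the modified algorithm of \cite{OAC24}, which pre-pulls each arm and scales up the sampling variance. For constant $\epsilon$ and polynomially small $\delta$, its regret guarantee improves from polynomial to polylogarithmic in $T$.

\subsection{Related Work}\label{s.relwork}

The two closest works are \cite{OAC24} and a short note of Tossou and Dimitrakakis \cite{TD18}. The note states that Thompson Sampling with Gaussian priors has privacy loss $O(\log^2T)$ with $\delta=T^{-4}$, with no dependence on $N$, and it proposes increasing the variance to reduce the loss. Credit for first stating the rate $\log^2T$ belongs to it. Its argument is a sketch that bounds the loss of one posterior sample and then invokes advanced composition. This does not yield the stated rate: composition over rounds involves $\sum_t1/(n_{i,t}+1)$, where $n_{i,t}$ counts the plays of arm $i$, and this sum is $\Omega(T/\log T)$ for an arm played $O(\log T)$ times. Theorem \ref{thm.main} proves the statement when $\log N\le(\log\log T)^2$, and Theorem \ref{thm.lowerN} shows that it cannot hold uniformly in $N$. We know of no earlier lower bound on the privacy loss of this algorithm.

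Many works obtain privacy by changing the algorithm \cite{MT15,SS19,HH22,AB24}. In particular, Hu et al.\ \cite{HHZLH25} follow up on \cite{OAC24} with a hybrid of Thompson Sampling and UCB that limits the number of samples drawn from each posterior and discards old rewards. For $a\in[0,1]$ it satisfies $\tilde O(T^{(1-a)/4})$-GDP with regret $O(N\log^{1+a}(T)/\Delta)$, where $\Delta$ is the reward gap. These results do not bound the privacy loss of the original algorithm. The inherent privacy of randomized exploration has also been studied for Gaussian process posteriors \cite{M26} and for value iteration \cite{LGBT26}.

The idea of paying only for rounds in which a noisy value crosses a threshold comes from the sparse vector technique (see \cite{DR14}). The version closest to ours is the target-charging technique of Cohen and Lyu \cite{CL23}, further developed in \cite{L26}, which needs no noise on the threshold and allows the crossing value to be released. Threshold and selection mechanisms with Gaussian noise are analyzed in \cite{ZW20,LPB24}. We take the charging principle from this literature. What we add is a R\'enyi inequality for a censored Gaussian that is accurate enough to give the exact constants, and a second charge, to the competing arms, that gives the dependence on $N$.

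\section{Model and Preliminaries}\label{s.prelim}

There are $N\ge2$ arms and $T\ge2$ rounds. A \emph{stream} is a sequence $R=(r_1,\dots,r_T)$ of reward vectors $r_t\in[0,1]^N$. In round $t$ the algorithm plays an arm $a_t$ and observes $r_t(a_t)$. Privacy must hold for all streams. Regret is measured in the stochastic model, where the rewards of arm $i$ are i.i.d.\ with mean $\mu_i$. With $\Delta_i=\max_{i'}\mu_{i'}-\mu_i$, the expected regret is $\E\sum_t\Delta_{a_t}$.

Logarithms are natural. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\Phib=1-\Phi$. The letters $C$ and $\kappa$ denote positive absolute constants that may change from line to line. A subscript $N$ allows dependence on $N$.

\subsection{Thompson Sampling}

Let $n_{i,t}$ be the number of plays of arm $i$ in the first $t$ rounds. We call $k_{i,t}=n_{i,t}+1$ the \emph{precision} of arm $i$, and we set
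\[
\hat\mu_{i,t}=\frac1{k_{i,t}}\sum_{s\le t:\,a_s=i}r_s(i).
\]
Algorithm \ref{alg.ts} includes the two tuning parameters of \cite{OAC24}. By \emph{Thompson Sampling} we always mean the original algorithm, with $b=0$ and $c=1$. The general case is called \emph{Modified Thompson Sampling}.

\begin{algorithm}[ht]
\caption{(Modified) Thompson Sampling with Gaussian priors}\label{alg.ts}
\begin{algorithmic}[1]
\State \textbf{Input:} number of arms $N$, pre-pulls $b\ge0$, variance multiplier $c\ge1$, horizon $T>bN$
\State In rounds $1,\dots,bN$, play and output each arm $b$ times, in a fixed order
\For{$t=bN+1,\dots,T$}
\State Draw $\theta_{i,t}\sim\N(\hat\mu_{i,t-1},\,c/k_{i,t-1})$ independently for $i=1,\dots,N$
\State Play and output $a_t=\arg\max_i\theta_{i,t}$, and observe $r_t(a_t)$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Differential Privacy}

Two streams are \emph{neighbors} if they differ in only one round. We write $\M(R)$ for the output $(a_1,\dots,a_T)$ on stream $R$.

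\begin{definition}[\cite{DMNS06}]
$\M$ is $(\epsilon,\delta)$-DP if $\Pr[\M(R)\in E]\le e^\epsilon\Pr[\M(R')\in E]+\delta$ for all neighbors $R,R'$ and all events $E$. We denote by $\epsilon^*(N,T,\delta)$ the least $\epsilon\ge0$ for which Thompson Sampling is $(\epsilon,\delta)$-DP.
\end{definition}

This is the formulation for bandits used in \cite{HHZLH25}. In \cite{OAC24} a stream is written with one scalar reward per round, which corresponds to reward vectors with equal entries. Our upper bounds cover that case, and Theorems \ref{thm.lowerN} and \ref{thm.lowerdelta} use only such streams. The lower bound in Theorem \ref{thm.lowerT} uses rewards that depend on the arm.

A mechanism is $\eta$-GDP if and only if it is $(\epsilon,\delta(\epsilon))$-DP for all $\epsilon\ge0$, where $\delta(\epsilon)=\Phi(-\epsilon/\eta+\eta/2)-e^\epsilon\Phi(-\epsilon/\eta-\eta/2)$ \cite{DRS22}. In particular,
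\begin{equation}\label{eq.gdp}
\eta\text{-GDP implies }\big(\tfrac12\eta^2+\eta\sqrt{2\log(1/\delta)},\ \delta\big)\text{-DP for all }\delta\in(0,1).
\end{equation}

Our analysis uses R\'enyi divergence. Throughout, $\lambda>0$ and $\alpha=1+\lambda$. For laws $P,Q$ with densities $p,q$, let $D_\alpha(P\|Q)=\lambda^{-1}\log\int p^\alpha q^{-\lambda}$. Post-processing does not increase this quantity.

\begin{lemma}[\cite{M17}]\label{lem.convert}
If $D_\alpha(P\|Q)\le\gamma$, then for every event $E$ and every $\delta\in(0,1)$,
\[
P(E)\le\big(e^\gamma Q(E)\big)^{\lambda/\alpha}\qquad\text{and}\qquad P(E)\le e^{\gamma+\log(1/\delta)/\lambda}\,Q(E)+\delta .
\]
\end{lemma}

One of our lower bounds runs the algorithm on a stream in which one round has rewards larger than $1$. For $d\in(0,1]$, we therefore call $R$ and $R'$ \emph{$d$-close} if there is a round $\tau$ such that $r_t=r'_t\in[0,1]^N$ for $t\ne\tau$, while $r_\tau,r'_\tau\in[0,\infty)^N$ and $\|r_\tau-r'_\tau\|_\infty\le d$. Neighbors are $1$-close.

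\section{A Sharp DP Guarantee for Thompson Sampling}\label{s.upper}

In this section we prove the upper bound. We analyze a single round (Lemma \ref{lem.onestep}), combine the rounds by a charging argument (Lemma \ref{lem.charge}), evaluate the resulting R\'enyi bound (Lemma \ref{lem.renyi}), and convert it to DP (Theorem \ref{thm.main}). Together with the lower bound of Section \ref{s.lower}, this gives the following.

\begin{theorem}[Informal version of Theorems \ref{thm.main} and \ref{thm.lowerT}]
For a fixed number of arms and polynomially small $\delta$, the privacy loss of Thompson Sampling is $(\frac12+o(1))\log^2T$.
\end{theorem}

The algorithm is the original one, so it keeps the regret bounds $\sum_{i:\Delta_i>0}O(\log T/\Delta_i)$ and $O(\sqrt{NT\log N})$ of \cite{AG17}.

Suppose that the changed reward was observed by arm $j$. In a later round, let $W$ be the largest sample among the other arms. The output of the round depends on the sample $\theta$ of arm $j$ only through $\max\{\theta,W\}$. Our single-step lemma describes this censored Gaussian in terms of the function
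\begin{equation}\label{eq.psi}
\psi(x)=1+\lambda e^{\alpha x}-\alpha e^{\lambda x}=\lambda\alpha\sum_{n\ge2}\big(\alpha^{n-1}-\lambda^{n-1}\big)\frac{x^n}{n!}.
\end{equation}
For $x\ge0$ and $d\in[0,1]$, the function $\psi$ is increasing and satisfies
\begin{equation}\label{eq.psibounds}
\psi(dx)\le d^2\psi(x),\qquad \psi(x)\le\lambda e^{\alpha x},\qquad \psi(x)\le\tfrac12\lambda\alpha x^2e^{\alpha x}.
\end{equation}
The first two bounds can be read from \eqref{eq.psi}. The third follows from $\psi'(x)=\lambda\alpha e^{\lambda x}(e^x-1)\le\lambda\alpha xe^{\alpha x}$.

\begin{lemma}\label{lem.onestep}
Fix real numbers $W,m,m'$ and $\sigma>0$, and let $\tilde m=m+\lambda(m-m')$. Let $P,Q,\tilde P$ be the laws of $\max\{\theta,W\}$ when $\theta$ is normal with variance $\sigma^2$ and mean $m,m',\tilde m$, respectively. Put
\[
h=\frac{|m-m'|}{\sigma},\qquad y=\frac{W-\tilde m}{\sigma},\qquad X=\alpha\log\frac{dP}{d\tilde P}-\lambda\log\frac{dQ}{d\tilde P}.
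\]
Then $X=\frac12\lambda\alpha h^2$ on $\{\theta>W\}$. On $\{\theta\le W\}$, for every $y_0\ge0$,
\[
X\le\Phib(\min\{y,y_0\})\;\psi\Big(h\sqrt{y_0^2+3}\Big).
\]
\end{lemma}

The proof is in Appendix \ref{app.onestep}. Since $e^{\lambda D_\alpha(P\|Q)}=\E_{\tilde P}\,e^X$, we can think of $X$ as the cost of the round. When $y\le y_0$, the cost of a loss is at most proportional to $\Phib(y)$, which is the probability of a win under $\tilde P$. A fixed charge on each win can therefore pay for all of these losses, however many there are.

\begin{lemma}\label{lem.charge}
Consider Algorithm \ref{alg.ts} with parameters $(b,c)$, and let $k_0=\max\{2,b+1\}$. Choose $\lambda>0$, a set $\K\subseteq\{k_0,\dots,T\}$, and cutoffs $y_{k_0},\dots,y_T$ with
\[
y_k\ge\frac{2k+\lambda}{\sqrt{ck}}\quad\text{for }k\in\K,\qquad y_k=\sqrt{2\log(T/k)}\quad\text{for }k\notin\K .
\]
Let $x_k=\sqrt{(y_k^2+3)/(ck)}$ and $\psi_k=\psi(x_k)$, and suppose that $\psi_k<1$ for all $k$. Then for all $d$-close streams $R,R'$,
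\begin{align}
\frac{\lambda}{d^2}\,D_\alpha\big(\M(R)\,\|\,\M(R')\big)\le{}&\sum_{k=k_0}^T\Big(\frac{\lambda\alpha}{2ck}-\log(1-\psi_k)\Big)+\frac12\max_{k\notin\K}k\psi_k\nonumber\\
&+\big(2cN\log(NT)+1\big)\max_{k\in\K}\psi_k\Phib(y_k),\label{eq.charge}
\end{align}
where a maximum over the empty set is $0$.
\end{lemma}

The full proof is in Appendix \ref{app.charge}. The sum in \eqref{eq.charge} collects the charges on arm $j$, which wins at most once at each precision $k$. The other two terms pay for the rounds with $y>y_k$. For $k\notin\K$ the cutoff is so large that we can afford to pay in all $T$ rounds. For $k\in\K$ such a round has $W>2$. Since rewards are at most $1$, a sample this large almost always comes from an arm of low precision. We charge that arm, and it can be charged only $O(c\log(NT))$ times.

A suitable choice of cutoffs, given in Appendix \ref{app.renyi}, yields the next bound.

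\begin{lemma}\label{lem.renyi}
Let $\nu=\sqrt{\log\min\{N,T\}}$ and $0<\lambda\le e^{-\nu-6}$. For Thompson Sampling and all $d$-close streams $R,R'$,
\[
D_{\alpha}\big(\M(R)\,\|\,\M(R')\big)\le d^2\Big(\frac{\alpha}2\log^2T+C(\log T+e^\nu)\Big).
\]
\end{lemma}

\begin{theorem}\label{thm.main}
There is an absolute constant $C$ such that, for all $N,T\ge2$ and $\delta\in(0,1)$, Thompson Sampling with Gaussian priors run for $T$ rounds is $(\epsilon,\delta)$-DP with
\[
\epsilon=\frac12\log^2T+\log T\sqrt{2\log(1/\delta)}+C\Big(\log T+e^{\sqrt{\log\min\{N,T\}}}\,\log(e/\delta)\Big).
\]
\end{theorem}

\begin{proof}
Let $L=\log(1/\delta)$ and $\lambda=\min\{e^{-\nu-6},\sqrt{2L}/\log T\}$. Then $\frac\lambda2\log^2T\le\sqrt{L/2}\,\log T$ and $L/\lambda\le\sqrt{L/2}\,\log T+e^{\nu+6}L$. Now apply Lemma \ref{lem.renyi} with $d=1$, followed by Lemma \ref{lem.convert}.
\end{proof}

In particular, for polynomially small $\delta$ we have $\epsilon=T^{o(1)}$ for every number of arms.

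\begin{remark}
Lemma \ref{lem.charge} has no hidden constants and can be used directly. Take $N=5$, $T=10^5$, $\lambda=0.08$, $\K=\{2,3,4\}$, and $y_k=(2k+\lambda)/\sqrt k$ on $\K$. The terms $-\log(1-\psi_k)$ add up to less than $3.2$ over $k\le4$, less than $5.2$ over $5\le k<20$, and less than $6.8$ over $k\ge20$. (For the last two ranges, use that $-\log(1-\psi(x))/x^2$ is increasing.) The rest of \eqref{eq.charge} is less than $2.1$. At $\delta=10^{-6}$, Lemma \ref{lem.convert} gives $\epsilon\le(17.3+\log10^6)/0.08<400$.
\end{remark}

\begin{remark}
The proof bounds the divergence of a transcript that contains the winning sample $\max_i\theta_{i,t}$ of every round. These values can therefore be published under the same guarantee.
\end{remark}

\section{The Guarantee is Tight}\label{s.lower}

In this section we examine the dependence of Theorem \ref{thm.main} on $T$, $N$ and $\delta$ in turn. The proofs are in Appendix \ref{app.lower}.

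\subsection{Dependence on the Horizon}

\begin{theorem}\label{thm.lowerT}
For all $N\ge2$, $T\ge3$ and $0<\delta\le1/10$,
\begin{equation}\label{eq.lowerT}
\epsilon^*(N,T,\delta)\ge\tfrac12\log^2T-C\log T\,\log(N\log T).
\end{equation}
Moreover,
\begin{equation}\label{eq.sharp}
\Big|\epsilon^*(N,T,\delta)-\tfrac12\log^2T-\log T\sqrt{2\log(1/\delta)}\Big|\le C_N\big(\log T\log\log T+\log(1/\delta)\big).
\end{equation}
\end{theorem}

For example, if $N$ and $a>0$ are fixed and $\delta=T^{-a}$, then $\epsilon^*=\frac12\log^2T+\sqrt{2a}\,\log^{3/2}T+O(\log T\log\log T)$.

In the hard stream, one arm leads the others by a gap that shrinks exponentially over time. A trailing arm of precision $k$ is then about $\sqrt{2\log(T/k)}$ standard deviations behind the leader when it is next played. This matches the cutoff in Lemma \ref{lem.charge}, so each play reveals about as much as the upper bound allows.

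\subsection{Dependence on the Number of Arms}

\begin{theorem}\label{thm.lowerN}
There are absolute constants $\kappa>0$ and $N_0$ such that $\epsilon^*(N,T,\delta)\ge\kappa\, e^{\sqrt{\log N}}$ whenever $N\ge N_0$, $T\ge2N$ and $0<\delta\le1/10$.
\end{theorem}

With many arms, an arm that has been played once needs a sample of about $\sqrt{\log N}$ to win again. Changing its reward from $0$ to $1$ multiplies the probability of such a sample by about $e^{\sqrt{\log N}}$.

\begin{corollary}
Fix $0<\delta\le1/10$. For large $T$, uniformly over $2\le N\le T/2$,
\[
\epsilon^*(N,T,\delta)=\Theta\big(\log^2T+e^{\sqrt{\log N}}\big).
\]
\end{corollary}

\begin{proof}
The upper bound is Theorem \ref{thm.main}. If $e^{\sqrt{\log N}}\le\log^2T$, then $\log N=o(\log T)$ and \eqref{eq.lowerT} gives the lower bound. Otherwise $N\ge N_0$ and Theorem \ref{thm.lowerN} gives it.
\end{proof}

\subsection{Dependence on \texorpdfstring{$\delta$}{delta}}

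\begin{theorem}\label{thm.lowerdelta}
For every $N\ge2$ there is $\kappa_N>0$ such that $\epsilon^*(N,T,\delta)\ge\kappa_N\log(1/\delta)-1$ whenever $2^{-T}\le\delta\le1/4$. Consequently, for fixed $N$, if Thompson Sampling run for $T$ rounds is $\eta$-GDP, then $\eta=\Omega(\sqrt T)$.
\end{theorem}

The Gaussian formula in \eqref{eq.sharp} therefore stops being accurate once $\log(1/\delta)$ is much larger than $\log^2T$. A GDP guarantee has to cover that range as well.

\section{Improving the Privacy-Regret Trade-off}\label{s.modified}

By Theorem \ref{thm.lowerT}, a constant $\epsilon$ requires some change to the algorithm. We now show that small values of the parameters $b$ and $c$ are enough.

\subsection{Privacy Guarantees}

\begin{theorem}\label{thm.modified}
Let $0<\epsilon\le1$ and $0<\delta\le1/e$. For every $N$, Modified Thompson Sampling is $(\epsilon,\delta)$-DP when
\[
b=\Big\lceil\frac{12\log(1/\delta)}{\log T+3}\Big\rceil,\qquad c=\frac{6(\log T+3)^2\log(1/\delta)}{\epsilon^2}.
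\]
\end{theorem}

The proof, in Appendix \ref{app.modified}, applies Lemma \ref{lem.charge} with $\K=\emptyset$.

\subsection{Regret Guarantees}

The regret theorem of \cite{OAC24} states that if $T>bN+4/\min_{i:\Delta_i>0}\Delta_i^2$, then Modified Thompson Sampling has expected regret at most $bN+\sum_{i:\Delta_i>0}O(c\log(T-bN)/\Delta_i)$. Substituting our parameters gives the following.

\begin{corollary}
Under this condition on $T$, the $(\epsilon,\delta)$-DP algorithm of Theorem \ref{thm.modified} has expected regret
\[
O\Big(N+\frac{N\log(1/\delta)}{\log T}+\frac{\log^3T\,\log(1/\delta)}{\epsilon^2}\sum_{i:\Delta_i>0}\frac1{\Delta_i}\Big).
\]
\end{corollary}

For the same privacy, the $\sqrt{T/(c(b+1))}$-GDP guarantee of \cite{OAC24} requires $c(b+1)=\Omega(T)$, and the regret bound is then $\Omega(\sqrt T)$. Algorithms designed for privacy, such as those of \cite{SS19,HH22,HHZLH25}, still have smaller powers of $\log T$ in their regret.

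\section{Conclusion}

We have determined the privacy loss of Thompson Sampling with Gaussian priors: with exact leading constants when the number of arms is fixed, and up to a constant factor when $\delta$ is fixed. The loss grows like $\frac12\log^2T$, even though the best GDP parameter grows like $\sqrt T$. One regime remains open. We have shown that each factor of the term $e^{\sqrt{\log N}}\log(e/\delta)$ is necessary, but we do not claim that the product is tight when $N$ and $1/\delta$ grow together.

\appendix

\section{Omitted Privacy Proofs}\label{app.upper}

In the appendices we write $\ell=\log T$, $L=\log(1/\delta)$ and $x_+=\max\{x,0\}$. We use two standard facts about the Gaussian hazard rate $H=\phi/\Phib$. It is increasing, and it satisfies the Mills ratio bounds
\begin{equation}\label{eq.mills}
H(x)\ge x\quad\text{for all }x,\qquad H(x)\le x+1/x\quad\text{for }x>0 .
\end{equation}

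\subsection{Proof of Lemma \ref{lem.onestep}}\label{app.onestep}

Let $G=-\log\Phi$ and let $Z$ be standard normal. We first show that
\begin{equation}\label{eq.Gpp}
G''(x)\le(x_+^2+3)\,\Phib(x)\qquad\text{for all }x.
\end{equation}
Direct computation gives
\[
G''(x)=\frac{x\phi(x)}{\Phi(x)}+\frac{\phi(x)^2}{\Phi(x)^2}=1-\operatorname{Var}(Z\mid Z<x)\le1 .
\]
Since $\phi(x)=\operatorname{Cov}(Z,\one\{Z>x\})$, the Cauchy--Schwarz inequality gives $\phi^2\le\Phi\Phib$. By \eqref{eq.mills}, $x\phi\le(1+x_+^2)\Phib$. Hence
\[
G''=\Phib\, G''+x\phi+\phi^2/\Phi\le\Phib+(1+x_+^2)\Phib+\Phib,
\]
which is \eqref{eq.Gpp}. The right side of \eqref{eq.Gpp} is decreasing, because its logarithmic derivative is $2x_+/(x_+^2+3)-H(x)<0$. We also have
\begin{equation}\label{eq.hazard}
H(x)^2=\E[Z\mid Z>x]^2\le\E[Z^2\mid Z>x]=1+xH(x)\le x_+^2+2 .
\end{equation}

Let $s=(m'-m)/\sigma$, so that $|s|=h$. The variable $(\theta-\tilde m)/\sigma$ has variance $1$, and its mean is $\lambda s$, $\alpha s$ and $0$ under $P$, $Q$ and $\tilde P$, respectively. If it takes a value $z>y$, then
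\[
X=\alpha\big(\lambda sz-\tfrac12\lambda^2s^2\big)-\lambda\big(\alpha sz-\tfrac12\alpha^2s^2\big)=\tfrac12\lambda\alpha h^2 .
\]
On $\{\theta\le W\}$ we have
\begin{equation}\label{eq.Xloss}
X=G(y)+\lambda G(y-\alpha s)-\alpha G(y-\lambda s).
\end{equation}
We may assume $s\neq0$. Let $y'=\min\{y,y_0\}$ and $w=\sqrt{y_0^2+3}$. For $u\ge0$, both points $y\pm u$ are at least $y'-u$. Therefore
\[
G''(y\pm u)\le w^2\,\Phib(y'-u)\le w^2\,\Phib(y')e^{uH(y')}\le w^2\,\Phib(y')e^{wu}.
\]
The first step uses \eqref{eq.Gpp} and the monotonicity of its right side, the second uses that $H$ is increasing, and the third uses \eqref{eq.hazard}. It follows that
\[
f(u)=\Phib(y')e^{wu}-G\big(y-\operatorname{sign}(s)\,u\big)
\]
is convex on $[0,\infty)$. Since $\lambda h=\frac1\alpha\cdot0+\frac\lambda\alpha\cdot\alpha h$, convexity gives $f(0)+\lambda f(\alpha h)-\alpha f(\lambda h)\ge0$. By \eqref{eq.psi} and \eqref{eq.Xloss}, this says that $X\le\Phib(y')\psi(hw)$. \qed

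\subsection{Proof of Lemma \ref{lem.charge}}\label{app.charge}

\paragraph{An extended transcript.}
Let $\tau$ be the round in which the streams differ, and let $j=a_\tau$. Call a round $t$ \emph{active} if $t>\max\{\tau,bN\}$, and for such a round let $W_t=\max_{i\ne j}\theta_{i,t}$. The \emph{transcript} records all samples and actions of the inactive rounds. In each active round it records $(\theta_{i,t})_{i\ne j}$ and then $\max\{\theta_{j,t},W_t\}$. The output is almost surely a function of the transcript, so it suffices to bound the divergence between transcripts.

Let $P,Q,\tilde P$ be the laws of the transcript when the algorithm is run on $R$, $R'$ and $R+\lambda(R-R')$. The last sequence may have entries outside $[0,1]$, but the algorithm is still well defined on it. The inactive rounds have the same law in all three runs.

Fix the transcript before an active round $t$. All precisions are then the same in the three runs. The means of the arms $i\ne j$ are also the same, and they lie in $[0,1]$. Arm $j$ has precision $k=k_{j,t-1}\in[k_0,T]$, and its three means satisfy
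\[
|m-m'|\le d/k,\qquad\tilde m=m+\lambda(m-m')\ge-\lambda/k .
\]
Once we also condition on $(\theta_{i,t})_{i\ne j}$, we are in the setting of Lemma \ref{lem.onestep}, with $W=W_t$, $\sigma^2=c/k$ and $h\le d/\sqrt{ck}$. Let $X_t$ and $Y_t$ denote the quantities $X$ and $y$ of that lemma. Likelihood ratios multiply over rounds, so
\begin{equation}\label{eq.chain}
e^{\lambda D_\alpha(P\|Q)}=\E_{\tilde P}\exp\Big(\sum_{t\text{ active}}X_t\Big).
\end{equation}
Apply Lemma \ref{lem.onestep} with $y_0=y_k$, and use $\psi(dx)\le d^2\psi(x)$. This gives
\begin{equation}\label{eq.Xt}
X_t\le\begin{cases}d^2\lambda\alpha/(2ck)&\text{if }a_t=j,\\[2pt]
d^2\psi_k\Phib(Y_t)+d^2\psi_k\Phib(y_k)\one\{Y_t>y_k\}&\text{if }a_t\ne j.\end{cases}
\end{equation}

\paragraph{The charges.}
Call an arm \emph{young} if its current precision is at most $2c\log(NT)$. Define
\[
u_k=\frac{d^2\lambda\alpha}{2ck}-\log(1-d^2\psi_k),\qquad v_1=d^2\max_{k\notin\K}\psi_k\Phib(y_k),\qquad v_2=d^2\max_{k\in\K}\psi_k\Phib(y_k),
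\]
and note that $v_2\le1/2$. The charge in an active round is
\[
\chi_t=\begin{cases}u_{k_{j,t-1}}&\text{if }a_t=j,\\ v_1+v_2\one\{a_t\text{ is young}\}&\text{if }a_t\ne j.\end{cases}
\]
Each arm is played at most once at each precision. So on every transcript,
\begin{equation}\label{eq.total}
\sum_t\chi_t\le\sum_{k=k_0}^Tu_k+Tv_1+2cN\log(NT)\,v_2 .
\end{equation}

\paragraph{One round.}
Let $O_t$ be the event that some arm $i\ne j$ that is not young has $\theta_{i,t}>2$. Such an arm has mean at most $1$, and $\Phib(x)\le\frac12e^{-x^2/2}$ for $x\ge0$. Given the past, $O_t$ therefore has probability at most $N\Phib(\sqrt{2\log(NT)})\le1/(2T)$.

If $k\in\K$ and $Y_t>y_k$, then $W_t>\tilde m+y_k\sqrt{c/k}\ge2$. If in addition $a_t\ne j$, then either $a_t$ is young or $O_t$ occurs. Write $p=\Phib(Y_t)$ and $\omega=d^2\psi_k<1$. Whether or not $k\in\K$, \eqref{eq.Xt} now gives
\[
e^{X_t-\chi_t}\le1-\omega\quad\text{if }a_t=j,\qquad e^{X_t-\chi_t}\le\exp\big(p\omega+v_2\one_{O_t}\big)\quad\text{if }a_t\ne j .
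\]
Given the past and $(\theta_{i,t})_{i\ne j}$, arm $j$ wins with probability $p$ under $\tilde P$. Since $e^p\le1/(1-p)$, Bernoulli's inequality gives
\[
p(1-\omega)+(1-p)e^{p\omega}\le p(1-\omega)+(1-p)^{1-\omega}\le1 .
\]
Hence the conditional expectation of $e^{X_t-\chi_t}$ is at most $\exp(v_2\one_{O_t})$. Averaging over $(\theta_{i,t})_{i\ne j}$,
\[
\E_{\tilde P}\big[e^{X_t-\chi_t}\mid\text{past}\big]\le1+\frac{e^{v_2}-1}{2T}\le e^{v_2/T}.
\]

\paragraph{Putting the rounds together.}
Iterating the last bound gives $\E_{\tilde P}\exp\sum_t(X_t-\chi_t)\le e^{v_2}$. By \eqref{eq.chain} and \eqref{eq.total},
\[
\lambda D_\alpha(P\|Q)\le\sum_{k=k_0}^Tu_k+Tv_1+\big(2cN\log(NT)+1\big)v_2 .
\]
Finally, $-\log(1-d^2\psi_k)\le-d^2\log(1-\psi_k)$ by convexity, and $\Phib(y_k)\le k/(2T)$ for $k\notin\K$. This proves \eqref{eq.charge}. \qed

\subsection{Proof of Lemma \ref{lem.renyi}}\label{app.renyi}

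Here $c=1$ and $k_0=2$. Let $A=\sqrt2\,\nu+2$ and
\[
y_k=\min\Big\{\sqrt{2\log(T/k)},\ \max\{A,3\sqrt k\}\Big\},\qquad\K=\Big\{k:\ y_k<\sqrt{2\log(T/k)}\Big\}.
\]
For $k\in\K$ we have $y_k\ge3\sqrt k\ge(2k+\lambda)/\sqrt k$, as required. For every $k$,
\begin{equation}\label{eq.xk}
x_k^2\le\frac{2\log(T/k)+3}k\qquad\text{and}\qquad x_k\le\max\Big\{\frac{A+1}{\sqrt k},\,4\Big\}\le\nu+4 .
\end{equation}
Thus $\lambda x_k\le(\nu+4)e^{-\nu-6}<0.01$, and \eqref{eq.psibounds} gives
\begin{equation}\label{eq.psik}
\psi_k\le2\lambda e^{x_k}\le2e^{-2}<\tfrac12 .
\end{equation}
So Lemma \ref{lem.charge} applies, and $-\log(1-\psi_k)\le\psi_k+\psi_k^2\le2\psi_k$. We split the indices into two groups.

\paragraph{Indices with $x_k\le4$.}
By \eqref{eq.psibounds}, $\psi_k+\psi_k^2\le\frac12\lambda\alpha x_k^2+C\lambda x_k^3$, and $k\psi_k\le C\lambda kx_k^2\le C\lambda\ell$. The sum of $x_k^3$ over these indices is at most $\sum_k\min\{4,\sqrt{(2\ell+3)/k}\}^3\le C\ell$.

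\paragraph{Indices with $x_k>4$.}
Here $x_k\le(A+1)/\sqrt k\le\sqrt2(\nu+4)/\sqrt k$. Since $e^x/x^3$ is increasing for $x\ge3$, \eqref{eq.psik} gives
\[
\psi_k\le2\lambda x_k^3\,\frac{e^{\nu+4}}{(\nu+4)^3}\le C\lambda e^\nu k^{-3/2}.
\]
So both $\sum\psi_k$ and $\max k\psi_k$ over these indices are at most $C\lambda e^\nu$.

\paragraph{The total.}
By \eqref{eq.xk},
\[
\sum_{k=2}^T\Big(\frac1{2k}+\frac{x_k^2}2\Big)\le\sum_{k=2}^T\frac{\log(T/k)+2}k\le\int_1^T\frac{\log(T/u)+2}u\,du=\frac{\ell^2}2+2\ell .
\]
The first two terms on the right of \eqref{eq.charge} therefore add up to at most $\frac12\lambda\alpha\ell^2+C\lambda(\ell+e^\nu)$.

If $N\ge T$, then $A>\sqrt{2\ell}$, so $\K$ is empty and the third term vanishes. If $N<T$, then $e^{\nu^2}=N$, and for $k\in\K$ we have $\psi_k\Phib(y_k)\le\lambda e^{\nu+4}e^{-A^2/2}\le C\lambda/N$. The third term is then at most $C\lambda\ell$. Dividing by $\lambda$ completes the proof. \qed

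\subsection{Proof of Theorem \ref{thm.modified}}\label{app.modified}

Apply Lemma \ref{lem.charge} with $d=1$, $\K=\emptyset$ and $\lambda=2L/\epsilon\ge2$. Then $\alpha\le3L/\epsilon$. Since $k\ge k_0\ge12L/(\ell+3)$,
\[
\alpha^2x_k^2\le\frac{9L^2}{\epsilon^2}\cdot\frac{2(\ell+3)}{ck_0}\le\frac14 .
\]
By \eqref{eq.psibounds}, $\psi_k\le\frac12\sqrt e\,\lambda\alpha x_k^2\le\sqrt e/8<0.21$. Hence $\psi_k\le-\log(1-\psi_k)\le1.21\,\psi_k\le\lambda\alpha x_k^2$. Now \eqref{eq.charge} gives
\[
D_\alpha\le\frac\alpha c\Big(\sum_{k=2}^T\frac{2\log(T/k)+7/2}k+\ell+\frac32\Big)\le\frac\alpha c\Big(\ell^2+\frac92\ell+\frac32\Big)\le\frac{\alpha(\ell+3)^2}c\le\frac\epsilon2 .
\]
Since $L/\lambda=\epsilon/2$, Lemma \ref{lem.convert} finishes the proof. \qed

\section{Omitted Lower Bound Proofs}\label{app.lower}

In this appendix $b=0$ and $c=1$. We write $\theta_{i,t}=\hat\mu_{i,t-1}+Z_{i,t}/\sqrt{k_{i,t-1}}$, where the $Z_{i,t}$ are independent standard normal variables. All pairs of streams differ in round $1$. The affected arm is therefore $j=a_1$, which is uniform on $\{1,\dots,N\}$ and is part of the output.

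\subsection{Proof of Theorem \ref{thm.lowerT}}

Let $M=N\ell$ and $S=\lfloor T/\ell\rfloor$. Define the gap schedule and its increments by
\[
g(t)=\tfrac12\min\{1,e^{1-t/S}\},\qquad\xi_t=t\,g(t)-(t-1)\,g(t-1).
\]
For $t\le S$ we have $\xi_t=1/2$. For $u>S$ the derivative of $u\,g(u)$ is $g(u)(1-u/S)\in[-\frac1{2e},0]$. Hence $|\xi_t|\le1/2$, and for large $T$,
\begin{equation}\label{eq.xi}
|\xi_t|\le2\ell\,g(t)\qquad(1\le t\le T).
\end{equation}
For $\rho\in[0,2]$, let $R^\rho$ be the stream with $r_1(i)=\rho$ for every arm $i$, and with
\[
r_t(1)=\tfrac12+\xi_t,\qquad r_t(i)=\tfrac12\quad(i\ne1)
\]
for $t\ge2$. Let $P_\rho$ be the law of the output on $R^\rho$. The streams $R^0$ and $R^1$ are neighbors. The following lemma is proved in Appendix \ref{app.test}.

\begin{lemma}\label{lem.test}
Suppose that $T$ exceeds an absolute constant and that $M\le T^{1/20}$. For each $\rho\in[1,2]$ there is a set of outputs $E_\rho$ with
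\[
P_\rho(E_\rho)\ge\tfrac13\qquad\text{and}\qquad P_0(E_\rho)\le\exp\big(-\tfrac12\rho^2\ell^2+C\ell\log M\big).
\]
\end{lemma}

If the hypotheses of the lemma fail, then the right side of \eqref{eq.lowerT} is negative for a suitable $C$. If they hold, then taking $\rho=1$ gives $e^{\epsilon^*}\ge(\frac13-\frac1{10})/P_0(E_1)$. This proves \eqref{eq.lowerT}.

The upper bound in \eqref{eq.sharp} follows from Theorem \ref{thm.main}. For the lower bound, \eqref{eq.lowerT} is already enough if $L$ is bounded in terms of $N$. It is also enough if $L\ge\ell^2/2$, since then $\ell\sqrt{2L}\le2L$. So assume that $L_0(N)\le L\le\ell^2/2$, where $L_0(N)$ is large. This makes $T$ large enough for Lemma \ref{lem.test} to apply.

For $0<L'\le L$, put $d=\sqrt{2L'}/\ell\le1$ and $E=E_{1+d}$. The streams $R^{1+d}$ and $R^1$ are $d$-close. Lemma \ref{lem.renyi} with $\lambda=L^{-1/2}$ gives
\[
D_\alpha(P_{1+d}\|P_1)\le(1+\lambda)L'+C_NL/\ell\le L'+C_N\sqrt L .
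\]
By the first inequality of Lemma \ref{lem.convert},
\[
-\log P_1(E)\le D_\alpha(P_{1+d}\|P_1)+(1+\sqrt L)\log3\le L'+K\sqrt L,
\]
where $K$ depends only on $N$. Choose $L'=L-(K+1)\sqrt L$, which is positive when $L_0(N)$ is large. Then $P_1(E)\ge\delta e^{\sqrt L}\ge2\delta$, and so $e^{\epsilon^*}\ge\delta/P_0(E)$. By Lemma \ref{lem.test},
\[
\epsilon^*\ge\tfrac12(1+d)^2\ell^2-L-C\ell\log M=\tfrac12\ell^2+\ell\sqrt{2L'}-(L-L')-C\ell\log M .
\]
Since $L-L'\le(K+1)\ell$ and $\sqrt L-\sqrt{L'}\le K+1$, this proves \eqref{eq.sharp}. \qed

\subsection{Proof of Lemma \ref{lem.test}}\label{app.test}

All estimates hold for $T$ above an absolute constant, uniformly in $N$ and $\rho$. Note that $M\ge2\ell$. In Steps 1--4 we run the algorithm on $R^\rho$ and condition on $a_1=j$ for some $j\ne1$. At precision $k$, arm $j$ has mean $\frac12+\frac{\rho-1}k$, and every arm $i\ne1$ has mean at most $\frac12+\frac1k$. Write $\hat g_t=\hat\mu_{1,t}-\frac12$, and let $B_t=\{s\le t:a_s\ne1\}$.

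Let $I$ be the set of integers in $[M^3,T/M^7]$. For $k\in I$ define
\[
\beta_k=\sqrt{\frac2k\log\frac T{kM^6}},\qquad z_k=\Big(1+\frac3\ell\Big)\sqrt k\,\beta_k,\qquad t_k=\min\{t\in\mathbb N:g(t)<\beta_k\}.
\]
We have $\sqrt{2/k}\le\beta_k\le1/M$. Since $g(2S)=\frac1{2e}$ and $g(T)\le\frac e{2T}$, it follows that
\begin{equation}\label{eq.tk}
2S<t_k\le T,\qquad g(t_k)\ge e^{-1/S}\beta_k\ge k^{-1/2}\ge M^3/\sqrt T .
\end{equation}

\paragraph{A good event.}
Let $\zeta=3\sqrt\ell$ and $w=\lfloor S/\ell\rfloor$. Let $\mathcal G$ be the event that all of the following hold.
\begin{itemize}
\item[(G1)] $|Z_{i,t}|\le\zeta-1$ for all $i$ and all $2\le t\le T$.
\item[(G2)] At least $M^2/10$ of the rounds $2\le t\le M^2$ have $Z_{1,t}\ge1$.
\item[(G3)] For each $k\in I$, more than $kM^3$ of the rounds $t\in(t_k-w,t_k]$ have $Z_{1,t}\le0$ and $Z_{j,t}>z_k$.
\end{itemize}
Condition (G1) fails with probability at most $NT\cdot T^{-3}$. Since $\Phib(1)>0.15$, condition (G2) fails with probability at most $e^{-\kappa M^2}$. For (G3), note that $1\le z_k^2/2\le\log(T/(kM^6))+7$. By \eqref{eq.mills}, $\Phib(z_k)\ge\kappa kM^6/(T\sqrt\ell)$. The count in (G3) is thus binomial with mean
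\[
\tfrac12w\,\Phib(z_k)\ge\kappa kM^6/\ell^{5/2}\ge4kM^3 .
\]
By the Chernoff bound, (G3) fails with probability at most $\sum_{k\in I}e^{-kM^3}$. So $\mathcal G$ has probability $1-o(1)$. Steps 1--4 take place on $\mathcal G$. By (G1), every arm $i\ne1$ satisfies
\begin{equation}\label{eq.trail}
\theta_{i,t}\le\tfrac12+\zeta/\sqrt{k_{i,t-1}}\qquad(t\ge2).
\end{equation}

\paragraph{Step 1: $|B_S|\le2M^2$.}
Call an arm \emph{new} while its precision is below $64\zeta^2=576\ell$. At most $576M$ rounds play a new arm. By \eqref{eq.trail}, an arm $i\ne1$ that is not new has a sample of at most $5/8$.

Up to round $S$, arm $1$ has mean $1-1/k$ when its precision is $k$. If $Z_{1,t}\ge1$, then $\theta_{1,t}\ge1$. If arm $1$ is also new, then the winner of round $t$ is a new arm. Since $M^2/10>576M$, (G2) implies that arm $1$ has stopped being new by round $M^2\le S$. From then until round $S$ its sample exceeds $5/8$ by (G1), so only new arms can beat it. Hence $|B_S|\le M^2+576M\le2M^2$.

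\paragraph{Step 2: arm 1 follows the schedule.}
Call $t$ \emph{regular} if $S\le t\le T$ and $g(t)\ge M^3/\sqrt T$. The regular times form an interval that starts at $S$. We claim that for every regular $t$ and every $i\ne1$,
\begin{align}
&k_{i,t}\le M^2/g(t)^2,\label{eq.inv1}\\
&k_{1,t}\ge\ell\,k_{i,t}\qquad\text{and}\qquad|\hat g_t-g(t)|\le g(t)/\ell .\label{eq.inv2}
\end{align}
By Step 1, \eqref{eq.inv1} holds at all times up to $S$. Suppose that it holds at all times up to a regular $t$. Then $k_{i,t}\le T/M^4$ and
\begin{equation}\label{eq.Bt}
|B_t|\le NM^2/g(t)^2\le M^3/g(t)^2\le T/M^3 .
\end{equation}
So $k_{1,t}=t+1-|B_t|\ge T/M\ge\ell\,k_{i,t}$. Since $\sum_{s\le t}\xi_s=t\,g(t)$, the definition of $\hat\mu_{1,t}$ gives
\[
k_{1,t}\big(\hat g_t-g(t)\big)=(|B_t|-1)\,g(t)-\tfrac12-\sum_{s\in B_t}\xi_s .
\]
If round $s\in B_t$ raises the precision of an arm to $k$, then $g(s)\le M/\sqrt k$ by \eqref{eq.inv1}. Together with \eqref{eq.xi}, this gives
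\[
\sum_{s\in B_t}|\xi_s|\le N\sum_{k\le M^2/g(t)^2}\frac{2\ell M}{\sqrt k}\le\frac{4M^3}{g(t)} .
\]
Therefore $|\hat g_t-g(t)|\le6M^4/(Tg(t))\le6g(t)/M^2\le g(t)/\ell$. This proves \eqref{eq.inv2} at time $t$.

Now suppose that an arm $i\ne1$ wins round $t+1$. Then (G1), \eqref{eq.trail} and \eqref{eq.inv2} give $g(t)/2\le\hat g_t\le2\zeta/\sqrt{k_{i,t}}$. Hence $k_{i,t+1}\le1+144\ell/g(t)^2\le M^2/g(t+1)^2$. The arms that do not win keep their precisions, and $g$ is nonincreasing. So \eqref{eq.inv1} holds at time $t+1$, which completes the induction.

\paragraph{Step 3: $k_{j,t_k}>k$ for every $k\in I$.}
Suppose that $k_{j,t_k}\le k$, and let $t$ be one of the rounds counted in (G3). By \eqref{eq.tk}, both $t-1$ and $t_k$ are regular. Hence
\[
\hat g_{t-1}\le(1+1/\ell)\,e^{w/S}g(t_k)\le(1+3/\ell)\beta_k=z_k/\sqrt k .
\]
It follows that $\theta_{j,t}>\frac12+z_k/\sqrt k\ge\hat\mu_{1,t-1}\ge\theta_{1,t}$, so $t\in B_{t_k}$. Thus $|B_{t_k}|>kM^3$. But \eqref{eq.Bt} and \eqref{eq.tk} give $|B_{t_k}|\le M^3/g(t_k)^2\le kM^3$, a contradiction.

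\paragraph{Step 4: each play of arm $j$ is informative.}
Let $p_t$ and $q_t$ be the probabilities that $a_t=j$, given $a_1,\dots,a_{t-1}$, under $P_\rho$ and $P_0$. Put $\gamma_k=\rho(1-3/\ell)\beta_k$. We claim that
\begin{equation}\label{eq.ratio}
q_t\le e^{-\gamma_k}p_t\qquad\text{whenever }k_{j,t-1}=k\in I .
\end{equation}
By Steps 1 and 3, $S<t-1<t_k$. So $t-1$ is regular, and $\hat g_{t-1}\ge(1-1/\ell)\beta_k$.

Let $f_\rho$ and $f_0$ be the conditional densities of $\theta_{j,t}$ in the two runs. Let $F_1$ be the distribution function of $\theta_{1,t}$, and let $F$ be the product of the distribution functions of the remaining samples, with $F=1$ if $N=2$. Both are the same in the two runs, and
\[
p_t=\int f_\rho F_1F,\qquad q_t=\int f_0F_1F .
\]
The function $f_0/f_\rho$ is decreasing and $F$ is nondecreasing. Their covariance under the probability density proportional to $f_\rho F_1$ is therefore at most $0$. With $\sigma^2=1/k+1/k_{1,t-1}$, this gives
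\[
\frac{q_t}{p_t}\le\frac{\int f_0F_1}{\int f_\rho F_1}=\frac{\Phib\big((\hat g_{t-1}+1/k)/\sigma\big)}{\Phib\big((\hat g_{t-1}-(\rho-1)/k)/\sigma\big)} .
\]
By \eqref{eq.mills}, $\Phib(x+a)\le e^{-ax}\Phib(x)$ for $a\ge0$. Also $k\sigma^2\le1+1/\ell$ by \eqref{eq.inv2}, and $1/k\le\beta_k/\sqrt k\le\beta_k/\ell$. Hence
\[
\log\frac{p_t}{q_t}\ge\rho\,\frac{\hat g_{t-1}-1/k}{k\sigma^2}\ge\rho\beta_k\,\frac{1-2/\ell}{1+1/\ell}\ge\gamma_k .
\]

\paragraph{Step 5: the test.}
We now drop the conditioning and set $j=a_1$. Let $\gamma(t)=\gamma_k$ if $k_{j,t-1}=k\in I$, and let $\gamma(t)=0$ otherwise. The statistic
\[
\Gamma=\sum_{t=2}^T\Big(\gamma(t)\one\{a_t=j\}-q_t\big(e^{\gamma(t)}-1\big)\Big)
\]
is a function of the output. Under $P_0$, the exponential of the $t$-th summand has conditional mean $(1+x)e^{-x}\le1$, where $x=q_t(e^{\gamma(t)}-1)$. So $\E_{P_0}e^\Gamma\le1$, and
\begin{equation}\label{eq.null}
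P_0(\Gamma\ge a)\le e^{-a}\qquad\text{for all }a .
\end{equation}

Under $P_\rho$, consider the event $\{a_1\ne1\}\cap\mathcal G$, which has probability at least $\frac12-o(1)$. On this event arm $j$ is played exactly once at each precision $k\in I$, by Step 3. So \eqref{eq.ratio} gives
\[
\Gamma\ge\sum_{k\in I}\big(\gamma_k-1+e^{-\gamma_k}\big)+V,\qquad V=\sum_{t=2}^T\big(1-e^{-\gamma(t)}\big)\big(\one\{a_t=j\}-p_t\big).
\]
The variable $V$ is a sum of martingale differences under $P_\rho$, and
\[
\E V^2\le\E\sum_t\gamma(t)^2p_t=\E\sum_t\gamma(t)^2\one\{a_t=j\}\le\sum_{k\in I}\gamma_k^2\le4\ell^2 .
\]
By Chebyshev's inequality, $V\ge-10\ell$ with probability at least $0.96$.

It remains to estimate the deterministic sum. We have $\gamma-1+e^{-\gamma}\ge\gamma^2/2-\gamma^3/6$ for $\gamma\ge0$. The cubic terms satisfy $\sum_{k\in I}\gamma_k^3\le8\sum_{k\ge M^3}(2\ell/k)^{3/2}\le C$. For the quadratic terms,
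\[
\sum_{k\in I}\frac{\beta_k^2}2\ge\int_{M^4}^{T/M^7}\frac1u\log\frac T{uM^6}\,du=\frac{(\ell-10\log M)^2-\log^2M}2\ge\frac{\ell^2}2-10\,\ell\log M .
\]
For a suitable $C$, the event $E_\rho=\{\Gamma\ge\frac12\rho^2\ell^2-C\ell\log M\}$ therefore has $P_\rho(E_\rho)\ge\frac12-0.04-o(1)\ge\frac13$. The bound on $P_0(E_\rho)$ is \eqref{eq.null}. \qed

\subsection{Proof of Theorem \ref{thm.lowerN}}\label{app.lowerN}

Let $P$ be the law of the run in which all rewards are $0$. Let $Q$ be the law of the run in which all rewards are $1$ in round $1$ and $0$ afterwards. Until it is played again, arm $j=a_1$ has sampling distribution $\N(0,\frac12)$ under $P$ and $\N(\frac12,\frac12)$ under $Q$. All other arms always have mean $0$. Define
\[
A_m=\{a_t\ne a_1\text{ for all }2\le t\le m\}.
\]
Take $m=\lfloor6N/5\rfloor\le T$ and $\nu=\sqrt{\log N}$, with $N$ large. Let $U_t$ be the set of arms with precision at most $2$ before round $t$. For $t\le m$ we have $|U_t|\ge N-t/2\ge2N/5$.

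\paragraph{The event is likely under $P$.}
Condition on a history in $A_{t-1}$, so that $j\in U_t$. If arm $j$ wins with $Z_{j,t}>0$, then $Z_{j,t}$ is the largest of $(Z_{i,t})_{i\in U_t}$. If it wins with $Z_{j,t}\le0$, then $Z_{i,t}\le0$ for all $i$. Hence
\[
P(A_m)\ge\prod_{t=2}^m\Big(1-\frac1{N-t/2}-2^{-N}\Big).
\]
The right side tends to $(2/5)^2=0.16$ as $N\to\infty$, so $P(A_m)\ge0.15$ for large $N$.

\paragraph{The event is unlikely under $Q$.}
Let $x_0=\nu-1\ge1$. Call a round \emph{high} if its winning sample is at least $x_0$. In a round $t\le m$, each arm of $U_t$ has a sample above $x_0$ with probability at least $\Phib(\sqrt2x_0)\ge\kappa e^{2\nu}/(N\nu)$, by \eqref{eq.mills}. For large $N$, the probability that some round $t\le m$ is not high is therefore at most
\begin{equation}\label{eq.nothigh}
m\exp(-\kappa e^{2\nu}/\nu)\le\exp(-e^\nu).
\end{equation}

Call a round a \emph{repeat} if it plays an arm $i\ne j$ that has been played before. Condition on a history in $A_{t-1}$. Let $F_i$ be the distribution function of $\theta_{i,t}$, let $F=\prod_{i=1}^NF_i$, and let $f$ be the density of $\N(0,\frac12)$. Consider an arm $i\ne j$ with precision $k\ge2$. For $x\ge1$, its density $\sqrt k\,\phi(\sqrt kx)$ is at most $f(x)$, and $F_i(x)\ge\frac12$. The density of $\theta_{j,t}$ is $f(x)e^{x-1/4}$. Conditionally on the history, we thus have
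\[
Q(a_t=i,\ \theta_{i,t}\ge x_0)\le2\int_{x_0}^\infty fF,\qquad Q(a_t=j)\ge e^{x_0-1/4}\int_{x_0}^\infty fF .
\]
With $\beta=e^{x_0-1/4}/(2N)\le1$, summing over $i$ gives
\[
\beta\,Q(\text{round $t$ is a high repeat})\le Q(a_t=j).
\]
Let $J_t$ be the number of high repeats up to round $t$. The last inequality says that $\one_{A_t}(1+\beta)^{J_t}$ is a supermartingale under $Q$, and it equals $1$ at $t=1$. On $A_m$, at least $m-N$ of the first $m$ rounds are repeats. Combining Markov's inequality with \eqref{eq.nothigh},
\[
Q(A_m)\le(1+\beta)^{-(m-N)}+\exp(-e^\nu)\le2\exp(-\kappa e^\nu).
\]
The theorem follows from $e^{\epsilon^*}\ge(0.15-0.1)/Q(A_m)$. \qed

\subsection{Proof of Theorem \ref{thm.lowerdelta}}

We use the laws $P,Q$ and the events $A_m$ of Appendix \ref{app.lowerN}, now with $m=\lfloor\log_2(1/\delta)\rfloor\in[2,T]$. Condition on a history in $A_{t-1}$. Under $P$, arm $j$ beats any given other arm with probability $\frac12$, so it wins with probability at most $\frac12$. Hence $P(A_m)\ge2^{-(m-1)}\ge2\delta$.

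Couple round $t$ of the two runs so that the samples agree, except that $\theta_{j,t}$ is larger by $\frac12$ under $Q$. If an arm $i\ne j$ wins under $Q$, then it wins under $P$. It wins under $P$ but not under $Q$ when the samples under $P$ satisfy $0<\theta_{i,t}<\frac14$ and $-\frac14<\theta_{j,t}<0$, and all other samples are negative. All variances are at most $1$, so this has probability at least
\[
\pi_N=2^{-(N-2)}\big(\Phi(\tfrac14)-\tfrac12\big)^2 .
\]
Given the history, we therefore have $Q(a_t=i)\le P(a_t=i)-\pi_N\le(1-\pi_N)P(a_t=i)$ for every $i\ne j$. Multiplying along each output sequence gives $Q(A_m)\le(1-\pi_N)^{m-1}P(A_m)$. Hence
\[
e^{\epsilon^*}\ge\frac{P(A_m)-\delta}{Q(A_m)}\ge\tfrac12e^{\pi_N(m-1)} .
\]
Since $m-1\ge\frac13\log(1/\delta)$, the first claim holds with $\kappa_N=\pi_N/3$.

For the second claim, take $\delta=2^{-T}$ in \eqref{eq.gdp}. Then $\frac12\eta^2+\eta\sqrt{2T\log2}\ge\kappa_NT\log2-1$, which forces $\eta=\Omega(\sqrt T)$ for fixed $N$. \qed

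\end{document}
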